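# A Dubins-Type Classification of Curves of Minimax Spirality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the planar curves of fixed length that minimize the $L^\infty$-norm of the derivative of curvature, with or without a bound on the curvature. Kaya, Noakes and Schrader identified the kinds of arcs in such curves, but left open whether chattering occurs and what a chattering optimal curve can look like. We prove, with no hypothesis on the switchings, that every optimal curve of nonconstant curvature is of one of three types. It is a finite concatenation of Euler spirals and circular arcs, or it chatters into or out of a single straight segment, or it consists of two collinear segments joined by an arc that chatters at both ends. In particular, switchings accumulate at no more than two points. All three types occur, and the third occurs only when the curvature is constrained. Chattering always has Fuller's ratio $0.2421\ldots$, and it is present in every optimal curve for an open set of data.

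**Key words.** Minimax spirality, Optimal control, Chattering, Fuller's phenomenon, State constraints, Euler spirals.

**AMS subject classifications.** Primary 49K15, 49J15. Secondary 53A04.

## 1 Introduction

Let $z:[0,t_f]\to\mathbb R^2$ be a unit-speed curve with Lipschitz signed curvature $\kappa$. Following Kaya, Noakes and Schrader [8], we wish to make its maximum *spirality* $b=\|\dot\kappa\|_\infty$ as small as possible, given the length $t_f$, the end conditions and a bound $a\in(0,\infty]$:

$$
\text{(P)}\quad\left\{\begin{array}{rl}
\min & \|\dot\kappa\|_\infty\\
\text{s.t.} & z(0)=z_0,\quad z(t_f)=z_f,\quad \dot z(0)=v_0,\quad \dot z(t_f)=v_f,\\
& \kappa(0)=\kappa_0,\quad \kappa(t_f)=\kappa_f,\quad |\kappa|\le a,\quad \|\dot z\|=1 .
\end{array}\right.
$$

Either or both of the conditions on the end curvatures may be omitted.

### 1.1 Related problems and earlier work

Dubins [4] proved that every shortest curve with $|\kappa|\le a$ between two oriented points is of type $CCC$ or $CSC$, possibly with pieces missing. Here $C$ is a circular arc of radius $1/a$ and $S$ is a straight segment. When the length is fixed and $\|\kappa\|_\infty$ is minimized, there are further types containing a loop, among them segment–loop–segment [7].

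The main theorem of [8] treats Problem (P). It states that, for $a=\infty$ and *in the absence of chattering*, an optimal curve is a segment, a circular arc or a concatenation of Euler spirals. For $a<\infty$ it states that the curve is built from spirals, circular arcs and segments. It does not restrict the set where switchings accumulate, or the number and position of the segments in the chattering and constrained cases. One computed example in [8] appears to chatter, and a proof of chattering is posed there as an open problem.

The closest related problem is to minimize length subject to a bound on $|\dot\kappa|$, with $a=\infty$. Boissonnat, Cérézo and Leblond [1] and Sussmann [10] showed that a shortest curve cannot pass from a segment to a spiral with finitely many switchings, and Sussmann exhibited chattering extremals. Degtiariova-Kostova and Kostov [2] proved that a generic shortest curve between distant points has infinitely many switchings. For a minimum-time variant with controlled speed, they found that an optimal path has at most one segment [3].

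The local theory of chattering goes back to Fuller [5] and to Zelikin and Borisov [11]. It is applied in [12] to construct locally optimal chattering arcs for a similar system.

### 1.2 Contribution

Theorem 1 classifies all solutions of Problem (P), for every $a$, without excluding chattering. An optimal curve has at most two accumulation points of switchings. It has at most one straight segment, except in one configuration which requires $a<\infty$. Corollary 1 transfers the classification to the shortest-curve problem, with or without a curvature bound.

Theorem 2 answers the question of [8]. Under two simple conditions on the end data, every optimal curve contains a segment and chatters once $t_f$ is close to the least possible length. For $a=\infty$, the bare existence of chattering solutions could also be deduced from [2] and Corollary 1. Theorem 2 needs no genericity assumption, allows a curvature bound and gives the structure of the curve. Two examples then show that the other types occur, and that the number of arcs in the finite type is unbounded.

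Two of our tools adapt known ideas. Cutting a curve where its phase portrait crosses itself (Lemma 8) is akin to the clipping of Kalies and VanderVorst [6]. Here the cut alters the length and the endpoint, and both must be restored. Lemma 10 follows the improvement-of-flatness scheme of De Giorgi's regularity theory.

Section 2 derives the necessary conditions. Section 3 proves the classification, and Section 4 shows that each type occurs. Section 5 concludes.

## 2 Reformulation and Maximum Principle

### 2.1 Reformulation

Write $z=(x,y)$ and
$$\dot x=\cos\theta,\qquad \dot y=\sin\theta,\qquad \dot\theta=\kappa,\qquad \dot\kappa=u .$$
A *competitor* of $z$ is a curve with $|\kappa|\le a$, the same length, and the same values of $(x,y,\theta,\kappa)\in\mathbb R^4$ at both ends. We call $z$ *minimal* if no competitor has smaller spirality. Solutions of (P) are minimal. So are solutions of the variant, called (Pc) in [8], in which the total turning $\theta(t_f)-\theta(0)$ is also prescribed.

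If $b=0$, the curve is a segment or a circular arc. Until Theorem 1 we therefore work under the following assumption, in which $b=1$ is arranged by a dilation.

**Assumption 1.** The curve $z$ is minimal and $b=1$.

A *spiral* is an arc on which $u\equiv b$ or $u\equiv-b$. A *regular arc* is a spiral or a circular arc of radius $1/a$. A *turn* is an arc, over an interval $[s,s']$, with
$$|\kappa(t)|=\min\{a,\ b(t-s),\ b(s'-t)\}.$$
It is the shortest way to change $\theta$ by a given amount $\delta$ with $\kappa=0$ at both ends. Its length is $2\sqrt{\delta/b}$ if the bound $a$ is not reached, and is always at most $2T(\delta)$, where
$$T(\delta):=\max\{\sqrt{\delta/b},\ \delta/a\}.\tag{1}$$

### 2.2 Maximum principle

We derive the necessary conditions directly, so that no regularity of state-constraint multipliers has to be assumed. Let $\mathcal U$ be the convex set of $1$-Lipschitz functions $k:[0,t_f]\to[-a,a]$ that agree with $\kappa$ at $0$ and $t_f$.

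**Lemma 1 (Variational Inequality).** *There is an affine function $p\not\equiv0$ on $\mathbb R^2$ such that*
$$\int_0^{t_f}p(z(t))\,(k(t)-\kappa(t))\,dt\le0\qquad\text{for all }k\in\mathcal U.\tag{2}$$

*Proof.* Let $k_0\in\mathcal U$ be affine. If its slope is $\pm1$, then $\mathcal U=\{\kappa\}$ and we take $p=1$.

Otherwise let $\Phi(k)\in\mathbb R^3$ be the terminal value of $(z,\theta)$ for the curvature $k$, with the initial value fixed. Identifying $\mathbb R^2$ with $\mathbb C$, we have
$$D\Phi(\kappa)\eta=\Big(\int i\,(z(t_f)-z)\,\eta\,dt,\ \int\eta\,dt\Big).\tag{3}$$
Suppose that $0$ is interior to the convex set $D\Phi(\kappa)(\mathcal U-\kappa)$. Choose $k_1,\dots,k_m\in\mathcal U$ such that the vectors $w_j=D\Phi(\kappa)(k_j-\kappa)$ positively span $\mathbb R^3$. Then $\sum_{j=0}^m c_jw_j=0$ for some $c_0,\dots,c_m>0$.

The map $s\mapsto\Phi(\kappa+\sum_{j=0}^m s_j(k_j-\kappa))$ is a submersion at $0$. Its level set through $0$ therefore contains a curve tangent to $(c_j)$, and so contains small points with all $s_j>0$. Such a point gives a competitor whose curvature is a convex combination with positive weight on $k_0$. Its spirality is less than $1$, a contradiction.

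Hence the convex set has a supporting hyperplane at $0$. By (3), this is (2). $\square$

**Lemma 2 (Regular Arcs).** *Suppose that (2) holds. If $p\circ z$ has no zero in $(s,s')$, then $z|_{[s,s']}$ consists of at most three regular arcs. Moreover, $|u|\in\{0,1\}$ a.e. on $[0,t_f]$.*

*Proof.* Suppose $p\circ z>0$ on $(s,s')$. On this interval put
$$k(t)=\min\{a,\ \kappa(s)+t-s,\ \kappa(s')+s'-t\},$$
and put $k=\kappa$ elsewhere. Then $k\in\mathcal U$ and $k\ge\kappa$, so (2) forces $k=\kappa$. The other sign is symmetric.

The derivative of a Lipschitz function vanishes a.e. on each level set. Applying this three times gives $\kappa=u=0$ a.e. on $\{p\circ z=0\}$. $\square$

**Remark 1 (Slack Competitors).** Call a competitor *slack* if $|\dot\kappa|\le b$ a.e. and $0<|\dot\kappa|<b$ on some interval. A slack competitor of a minimal curve would itself be minimal with spirality $b$, contrary to Lemma 2. Thus *a minimal curve has no slack competitor*. $\square$

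Define the *singular set* $Z$ to be the set of non-isolated zeros of $p\circ z$. It is compact. By Lemma 2, each compact interval disjoint from $Z$ carries a finite concatenation of regular arcs.

If $p$ is constant, then $Z=\emptyset$. Otherwise, after a rigid motion and a positive rescaling of $p$, **we assume that $p=y$.**

**Lemma 3 (Switching Function).** *On each component $I$ of $\{|\kappa|<a\}$ there is a function $\psi$ such that*
$$\dot\psi=y,\qquad \ddot\psi=\sin\theta,\qquad \psi u=-|\psi|\ \text{ a.e.}\tag{4}$$
*The function $H=\cos\theta+y\kappa+|\psi|$ is constant on $I$. At each point of $Z$ we have $y=\sin\theta=\kappa=\psi=0$.*

*Proof.* Let $\dot\Psi=y$. Take sets $A\subset\{u>-1+\varepsilon\}$ and $B\subset\{u<1-\varepsilon\}$ of equal measure in a compact part of $I$. Adding a small positive multiple of $1_B-1_A$ to $u$ keeps the curvature in $\mathcal U$. Integrating (2) by parts gives $\int_A\Psi\le\int_B\Psi$. Hence
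$$\operatorname*{ess\,sup}_{I\cap\{u>-1\}}\Psi\ \le\ \operatorname*{ess\,inf}_{I\cap\{u<1\}}\Psi .$$
Subtracting from $\Psi$ a constant between these two values gives (4). Differentiation then gives $\dot H=0$ a.e., since $y=0$ a.e. on $\{\psi=0\}$.

Let $\tau\in Z$. By Rolle's theorem, zeros of $\sin\theta$ accumulate at $\tau$, and hence so do zeros of $\kappa$. If $\psi(\tau)\ne0$, then $\kappa$ would be strictly monotone near $\tau$, which is impossible. $\square$

Conditions (2) and (4) are preserved by the reflection $(y,\theta,\kappa,\psi)\mapsto-(y,\theta,\kappa,\psi)$. They are also preserved by the *time reversal*, which replaces $(x,y,\theta,\kappa,\psi)(t)$ with $(-x,-y,\theta,-\kappa,\psi)(t_f-t)$.

## 3 Classification of Optimal Curves

### 3.1 The curve near its singular set

**Lemma 4 (Direction at Singular Points).** *On $Z$ we have $\cos\theta=1$.*

*Proof.* Suppose that $\tau\in Z$ and $\cos\theta(\tau)=-1$. On the component $I$ containing $\tau$ we have $H=-1$. Therefore
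$$y\kappa=-(1+\cos\theta)-|\psi|,\qquad \frac{d}{dt}(\psi\kappa)=-(1+\cos\theta)-2|\psi|\le0 .$$
The zero set $\Sigma$ of $\psi\kappa$ in $I$ is thus an interval. By the first identity it contains every zero of $y$ in $I$, so it has positive length. By the second, $\cos\theta=-1$ and $\psi=0$ on $\Sigma$.

The curve is not straight. After a time reversal we may assume that $\Sigma$ ends at some $\tau_2<t_f$. On a short interval $(\tau_2,\tau_3]\subset I$ we have $\psi\ne0$, so this interval carries a spiral.

Choose $\eta\in W^{2,\infty}$, supported between the midpoint of $\Sigma$ and $\tau_3$, with $\ddot\eta=-u$ on $[\tau_2,\tau_3]$. Then
$$c:=\int\eta\sin\theta=\int\psi\ddot\eta=\int_{\tau_2}^{\tau_3}|\psi|>0 .$$
Choose nonzero smooth functions $\eta_1,\eta_2$ with disjoint supports in the first half of $\Sigma$, such that $\eta_1\ge0$ and $\eta_2$ is odd about some point. Replacing $\theta$ by $\theta+\varepsilon\eta+\sigma\eta_1+\nu\eta_2$ moves the endpoint by
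$$\Big(-c\varepsilon+O(\varepsilon^2+\sigma^2)+\int(1-\cos\nu\eta_2),\quad O(\varepsilon)-\int\sin\sigma\eta_1\Big).$$
The $O$-terms do not depend on $\nu$, and the second one depends on $\varepsilon$ only.

For small $\varepsilon>0$, choose $\sigma=O(\varepsilon)$ to cancel the second component. Then choose $\nu=O(\sqrt\varepsilon)$ to cancel the first. This gives a competitor with $|\dot\kappa|\le1$, and with $|\dot\kappa|=1-\varepsilon$ on $[\tau_2,\tau_3]$. It is slack, contrary to Remark 1. $\square$

**Remark 2.** Lemma 4 is a form of Kelley's condition [9]. It does not follow from first-order conditions, since a segment followed by a short spiral satisfies (4) with $H=-1$. This case is missed in the proof of the total singularity lemma of [8]. The conclusion of that lemma follows from Theorem 1 below. $\square$

**Lemma 5 (Chattering at the Singular Set).** *Let $\tau\in Z$, and choose the branch of $\theta$ with $\theta(\tau)=0$. Let $J$ be the component of $\{|\theta|<\pi,\ |\kappa|<a\}$ containing $\tau$. Then $Z\cap J=[\tau_1,\tau_2]$ for some $\tau_1\le\tau_2$, and $\theta=0$ there.*

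*If $\tau_2<t_f$, then zeros of $\kappa$ accumulate at $\tau_2$ from the right. Let $s_1$ be any zero of $\kappa$ in $J\cap(\tau_2,t_f)$. The zeros of $\kappa$ in $(\tau_2,s_1]$ form a sequence $s_1>s_2>\cdots\to\tau_2$, and:*

*(a) the values $\theta(s_j)$ are alternately positive strict local maxima and negative strict local minima;*

*(b) the amplitudes $\alpha_j=|\theta(s_j)|$ are strictly decreasing;*

*(c) $[s_{j+1},s_j]$ carries a turn of length $2d_j$, where $d_j=\sqrt{\alpha_j+\alpha_{j+1}}$, and $\psi$ vanishes on it exactly at the midpoint.*

*The time-reversed statements hold at $\tau_1$ if $\tau_1>0$.*

*Proof.* On $J$ we have $H=1$. The function $W=y\theta-\psi\kappa$ satisfies
$$\dot W=\theta\sin\theta+|\psi|\ge0 .$$
Its zero set in $J$ is therefore an interval, and it contains $Z\cap J$. If this interval has positive length, then $\theta=\psi=y=\kappa=0$ on it. In either case it is compact and equals $Z\cap J$.

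To the right of $\tau_2$ in $J$ we have $W>0$. At a zero of $\psi$ there, $y\theta=W>0$ and $y\kappa=1-\cos\theta>0$. So the zero is simple, and
$$y,\ \theta,\ \kappa\ \text{ are nonzero and have the same sign there.}\tag{5}$$

Zeros of $\psi$ accumulate at $\tau_2$. Indeed, if $\psi>0$ just after $\tau_2$, then $u=-1$, $\theta<0$ and $\ddot\psi<0$ there. As $\psi(\tau_2)=\dot\psi(\tau_2)=0$, this gives $\psi<0$, which is absurd. The other sign is symmetric.

At consecutive zeros of $\psi$, the signs of $y=\dot\psi$ alternate. By (5), so do the signs of $\kappa$ and $\theta$. Between these zeros $\kappa$ is affine, so it vanishes exactly once. After each zero of $\psi$, $|\theta|$ increases until $\kappa$ vanishes. This proves (a) and (c).

At the midpoint of $[s_{j+1},s_j]$, the angle is the mean of its end values. By (5) it has the sign of $\theta(s_j)$. This proves (b). $\square$

Since $Z$ is compact, Lemma 5 shows that it has finitely many components.

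We next derive a recursion for the amplitudes. Put
$$G(\alpha,d)=\int_0^d\sin\Big(\alpha-\frac{t^2}2\Big)dt+\frac{1-\cos(\alpha-d^2/2)}{d}.$$
Then $\partial_dG=-(1-\cos(\alpha-d^2/2))/d^2\le0$.

For $j\ge2$, the spiral through $s_j$ is given, up to reflection, by $\theta(s_j+t)=\alpha_j-t^2/2$ for $-d_j\le t\le d_{j-1}$. At both ends $\psi=0$, so $H=1$ gives $y=(1-\cos\theta)/\kappa$ there. Integrating $\dot y=\sin\theta$ along the spiral yields
$$G(\alpha_j,d_j)+G(\alpha_j,d_{j-1})=0.\tag{6}$$
As $\alpha\to0$ we have, locally uniformly in $w>0$,
$$\alpha^{-3/2}G(\alpha,w\sqrt\alpha)\to g(w):=\frac1{2w}+\frac w2-\frac{w^3}{24},\qquad g'(w)=-\frac{(w^2-2)^2}{8w^2}.\tag{7}$$

**Lemma 6 (Fuller's Ratio).** *In Lemma 5, the ratio of the lengths of consecutive spirals, taken towards $Z$, tends to the number $q=0.2421\ldots$ defined by $q+1/q=(3+\sqrt{33})/2$.*

*Proof.* On $[1,\sqrt2]$ we have $0.9<g<1$ and $|g'|\le1/8$. Also $g(4)>-0.6$, $g(5)<-2$, and $|g'|>1$ on $[4,5]$. Hence the equation
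$$g\big(\sqrt{1+\varrho}\big)+g\big(\sqrt{1+1/\Gamma(\varrho)}\big)=0$$
defines a map $\Gamma:[0,1]\to[1/24,1/15]$ with Lipschitz constant less than $1/2$. Write its fixed point as $q^2$, with $q>0$.

Let $\varrho_j=\alpha_{j+1}/\alpha_j\in(0,1)$. By (6), (7) and the monotonicity of $G$, we have $d_{j-1}/\sqrt{\alpha_j}\in(4,5)$ for large $j$. It follows that $\varrho_{j-1}=\Gamma(\varrho_j)+o(1)$. So $\limsup|\varrho_j-q^2|$ is at most half of itself, and $\varrho_j\to q^2$. The spiral lengths $d_j+d_{j-1}$ therefore have limiting ratio $q$.

Finally, let $w=\sqrt{1+q^2}$ and $m=q+1/q$. Then
$$0=g(w)+g(w/q)=-\frac{w+w/q}{24m}\,(m+2)(m^2-3m-6),$$
so $m=(3+\sqrt{33})/2$. $\square$

The number $q$ is the contraction ratio in Fuller's problem [5, 11].

### 3.2 The components of the singular set

**Lemma 7 (Correction of a Displacement).** *Suppose that $[t_0,t_4]$ carries four spirals with switchings at $t_1<t_2<t_3$, and that $|\kappa|<a$ and $\cos\theta>0$ on it. Then there is $K$ with the following property. For all small $(E,Y)$ with $E>KY^2$, the arc can be replaced by one with the same length, end angles and end curvatures, whose displacement is changed by $(-E,Y)$, and on which $|\kappa|<a$ and $0<|\dot\kappa|<1$ a.e.*

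*Proof.* Vary $t_1,t_2,t_3$ and multiply $u$ by $1-r$. The value of $(x,y,\theta,\kappa)$ at $t_4$ is a smooth function of $(t_1,t_2,t_3,r)$. By (4), every first variation satisfies
$$\frac d{dt}\big(-\delta x-y\,\delta\theta+\psi\,\delta\kappa\big)=\psi\,\delta u .$$
Let $\lambda=-dx-y(t_4)\,d\theta+\psi(t_4)\,d\kappa$. Since $\psi(t_i)=0$ for $i=1,2,3$, the covector $\lambda$ annihilates the three derivatives with respect to the switching times. On the derivative with respect to $r$ it takes the value $c=\int_{t_0}^{t_4}|\psi|>0$.

The first three derivatives are linearly independent. Indeed, a combination of them has $\delta\theta=\sum c_i(t-t_i)_+$. If $\delta\theta(t_4)=\delta\kappa(t_4)=0$, then $\delta\theta$ is a multiple of a hat function on $[t_1,t_3]$. In that case $\delta y(t_4)=\int\cos\theta\,\delta\theta$ vanishes only if all $c_i=0$.

So the map is a local diffeomorphism. The change $(-E,Y,0,0)$ is attained with $r=E/c+O(E^2+Y^2)$. This is positive for small $(E,Y)$ with $E>KY^2$, if $K$ is large. $\square$

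**Lemma 8 (Interior Components).** *If a component $[\tau_1,\tau_2]$ of $Z$ lies in $(0,t_f)$, then it is the only component.*

*Proof.* Take $\theta=0$ on $[\tau_1,\tau_2]$. We first find $s<\tau_1$ and $s'>\tau_2$, arbitrarily close to $\tau_1$ and $\tau_2$, such that
$$(\theta,\kappa)(s)=(\theta,\kappa)(s').\tag{8}$$

In a small left neighbourhood of $\tau_1$, list the extreme values of $\theta$ towards $\tau_1$ as $A_1,-B_1,A_2,-B_2,\dots$. In a small right neighbourhood of $\tau_2$, list them towards $\tau_2$ as $A'_1,-B'_1,A'_2,-B'_2,\dots$. By Lemma 5, the numbers $A_i,B_i,A'_j,B'_j$ are positive and tend to $0$.

In the $(\theta,\kappa)$-plane each turn is the graph of a continuous function of one sign, which vanishes at the ends of its domain. The domains are as follows.

| | before $\tau_1$ | after $\tau_2$ |
|---|---|---|
| $\kappa\ge0$ | $[-B_i,A_{i+1}]$ | $[-B'_j,A'_j]$ |
| $\kappa\le0$ | $[-B_i,A_i]$ | $[-B'_j,A'_{j+1}]$ |

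All the domains contain $0$. By the intermediate value theorem, two graphs in the same row meet unless one domain lies in the interior of the other. So if (8) never holds in these neighbourhoods, then
$$\operatorname{sgn}(A_{i+1}-A'_j)=\operatorname{sgn}(B_i-B'_j)=\operatorname{sgn}(A_i-A'_{j+1})\qquad\text{for all }i,j.$$
Hence $\operatorname{sgn}(A_N-A'_1)=\operatorname{sgn}(A_1-A'_N)$ for all $N$. For large $N$ the left side is $-1$ and the right side is $+1$. This proves (8).

Now suppose that $\tau^*\in Z\setminus[\tau_1,\tau_2]$. By Lemma 5 we can fix an interval $[t_0,t_4]$ as in Lemma 7, to the left of $\tau_1$ and disjoint from $Z$. Choose $s,s'$ as in (8) such that $[s,s']$ avoids both $[t_0,t_4]$ and $\tau^*$.

Delete the arc over $[s,s']$ and insert at $\tau^*$ a segment of length $s'-s$, translating the pieces so that they join. By Lemmas 3 and 4, at $\tau^*$ the curvature is $0$ and the tangent is $(1,0)$. So $\theta$ and $\kappa$ remain continuous. The length, end angles and end curvatures are unchanged, and the endpoint moves by $(E,-Y)$, where
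$$E=\int_s^{s'}(1-\cos\theta)>0,\qquad Y=\int_s^{s'}\sin\theta .$$
Put $\omega=(\tau_1-s)+(s'-\tau_2)$. Then $E\le2\omega$, and the Cauchy–Schwarz inequality gives
$$Y^2\le\omega\int_s^{s'}\sin^2\theta\le2\omega E.$$
For small $\omega$, Lemma 7 restores the endpoint and produces a slack competitor. This contradicts Remark 1. $\square$

Thus $Z$ is empty, or connected, or of the form $[0,\tau_1]\cup[\tau_2,t_f]$. The next lemma uses comparison curves with different total turning, so it concerns solutions of (P) only.

**Lemma 9 (Unconstrained Curvature).** *If $a=\infty$ and $z$ solves (P), then $Z$ has at most one component.*

*Proof.* Suppose that $Z=[0,\tau_1]\cup[\tau_2,t_f]$ with $\tau_1<\tau_2$, and take $\theta(0)=0$. Both end tangents are $(1,0)$, both end curvatures vanish, and $z_f-z_0=(X,0)$ with $X<t_f$. Also $H=1$ on $[0,t_f]$. We first prove that
$$t_f>8.125,\qquad t_f+X>4\sqrt\pi,\tag{9}$$
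and then construct a better curve. We use two Fresnel integrals, whose values follow from their power series:
$$I_c=\int_0^{\sqrt{2\pi}}\cos\frac{t^2}2\,dt=0.9374\ldots,\qquad I_s=\int_0^{\sqrt{2\pi}}\sin\frac{t^2}2\,dt=1.2654\ldots.$$

Since $Z$ is disconnected, Lemma 5 shows that $\cos\theta=-1$ somewhere. Let $\sigma_1\le\sigma_2$ be the first and last such times. Apply Lemma 5 to the right of $[0,\tau_1]$, with $s_1$ the last zero of $\kappa$ before $\sigma_1$. After a reflection, $\theta(s_1)=-\alpha_1$ and $\theta(\sigma_1)=\pi$. Let $s_1+d_0$ be the first zero of $\psi$ after $s_1$. Then (6) holds for $j=1$ as well, by the same derivation. Everything proved at this end also holds at the other end, by time reversal.

*Step 1: the amplitudes.* Since $G(\alpha_j,d_j)\le G(\alpha_j,\sqrt{\alpha_j})\le\frac{23}{24}\alpha_j^{3/2}$, equation (6) gives
$$G(\alpha_j,d_{j-1})>-\alpha_j^{3/2}\qquad(j\ge1).\tag{10}$$
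The inequalities $\sin(\alpha-t^2/2)\le\alpha-t^2/2+t^6/48$ and $1-\cos v\le v^2/2$ give
$$G(\alpha,w\sqrt\alpha)\le\alpha^{3/2}\big(g(w)+\alpha^2w^7/336\big).$$
For $w=\sqrt{19}$ and $\alpha\le0.04$, the bracket is less than $-1.156+0.143<-1$. So by (10),
$$\alpha_j\le0.04\ \Longrightarrow\ d_{j-1}^2<19\alpha_j.\tag{11}$$
In particular $\alpha_{j+1}\ge\min\{0.04,\ \alpha_j/18\}$. Summing a geometric series, we obtain
$$s_j-\tau_1=2\sum_{i\ge j}d_i\ \ge\ \frac{2\sqrt{19}}{\sqrt{18}-1}\sqrt A\ >\ 2.68\sqrt A\qquad\text{if }0<A\le\min\{\alpha_j,0.3\}.\tag{12}$$

*Step 2: if $d_0<\sqrt{2\pi}$, then $d_0^2>\pi$ and $\kappa$ has a zero in $[\sigma_1,\sigma_2]$.* In this case $s_1+d_0<\sigma_1$. By (5), $\theta$ and $y$ are positive at $s_1+d_0$, so afterwards $\psi>0$ and $u=-1$.

This persists up to $s_0=s_1+2d_0$. Indeed, as long as it persists and $t\le s_0$, we have $\kappa\ge0$ and $0<\theta<2\pi$. A first return of $\psi$ to zero would have $y\le0$, and would give $1-\cos\theta=y\kappa\le0$, which is impossible.

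So $\theta$ has a strict local maximum at $s_0$. By the choice of $s_1$ we have $s_0\ge\sigma_1$, and hence $\theta(s_0)=d_0^2-\alpha_1\in[\pi,2\pi)$. By Lemma 5(a), $\sin\theta>0$ at every local maximum in $(\sigma_2,\tau_2)$. Hence $s_0\le\sigma_2$, as claimed.

It follows that $d_0^2>\pi$ in all cases. By (11), $\alpha_1>0.04$.

*Step 3: the length.* Suppose first that $\kappa(s_0)=0$ for some $s_0\in[\sigma_1,\sigma_2]$. Then $\pi\le\int_{s_1}^{s_0}|\kappa|\le(s_0-s_1)^2/4$. Using (12), and adding the estimates from the two ends, we get
$$t_f\ge2\big(2\sqrt\pi+2.68\sqrt{0.04}\big)>8.16 .$$

Otherwise $d_0\ge\sqrt{2\pi}$ by Step 2. For $0<\alpha\le0.29$ we have
$$-G(\alpha,\sqrt{2\pi})=\Big(I_s-\frac1{\sqrt{2\pi}}\Big)\cos\alpha-I_c\sin\alpha-\frac1{\sqrt{2\pi}}>0.162>\alpha^{3/2};$$
by monotonicity it suffices to check this at $\alpha=0.29$. So (10) gives $\alpha_1>0.29$. Since $\sigma_1-s_1\ge\sqrt{2(\pi+\alpha_1)}$, we get
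$$t_f\ge2\big(\sqrt{2\pi+0.58}+2.68\sqrt{0.29}\big)>8.125 .$$

*Step 4: the displacement.* Let $j$ be the first index with $\alpha:=\alpha_j\le0.04$. Then $j\ge2$ and $\alpha\ge0.04/18$, so $0.047<\sqrt\alpha\le0.2$.

On $[\tau_1,s_j]$ we have $|\theta|\le\alpha$. For $0\le t\le\sqrt{2\pi}$ we have $s_j+t\le\sigma_1$ and $\cos\theta(s_j+t)\ge\cos(t^2/2)-\alpha$. With (12), this gives
$$\int_{\tau_1}^{\sigma_1}(1+\cos\theta)\ \ge\ 5.3\sqrt\alpha+\sqrt{2\pi}+I_c-\sqrt{2\pi}\,\alpha\ >\ 3.6\ >\ 2\sqrt\pi .$$
Adding the same estimate over $[\sigma_2,\tau_2]$ completes the proof of (9).

*Step 5: a better curve.* For $n=0,1$, let $\mathcal A_n$ be the convex set of angle functions $\vartheta$ with
$$|\ddot\vartheta|\le1,\qquad \vartheta(0)=\dot\vartheta(0)=0,\qquad \vartheta(t_f-t)=2\pi n-\vartheta(t).$$
Each gives a curve with the required end tangents and curvatures, and with displacement $(\mathcal X(\vartheta),0)$, where $\mathcal X(\vartheta)=\int\cos\vartheta$.

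Since $t_f>2\sqrt{2\pi}$, the elements with $\|\ddot\vartheta\|_\infty<1$ form a nonempty, convex and dense subset of $\mathcal A_n$. They therefore attain every interior value of the interval $\mathcal X(\mathcal A_n)$. It suffices to show that $X$ is such a value.

Consider the following curves, padded when necessary by equal segments at the two ends.

- A straight segment lies in $\mathcal A_0$ and has $\mathcal X=t_f$.
- The three turns $0\to\sqrt2\to-\sqrt2\to0$ have total length $(4+2\sqrt2)2^{1/4}<8.121$, so they give an element of $\mathcal A_0$. On a turn between $m-w$ and $m+w$, the mean of $\cos\vartheta$ is $\cos m\int_0^1\cos(w(1-s^2))\,ds$. The integral is at most $1-\frac4{15}w^2+\frac{16}{945}w^4$. The mean is therefore below $0.663$ on the outer turns and below $0.535$ on the middle one. Hence $t_f-\mathcal X>2^{1/4}(4\cdot0.337+2\sqrt2\cdot0.465)>3.16$.
- The single turn $0\to2\pi$ lies in $\mathcal A_1$ and has $t_f-\mathcal X=2\sqrt{2\pi}-2I_c<3.14$.
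- The turn $0\to\pi$, a segment of length $t_f-4\sqrt\pi$ and the turn $\pi\to2\pi$ give an element of $\mathcal A_1$ with $\mathcal X=4\sqrt\pi-t_f$.

So the interiors of the two intervals cover $(4\sqrt\pi-t_f,\ t_f)$. By (9) this interval contains $X$, which contradicts the optimality of $z$. $\square$

### 3.3 The classification

From now on $S$ denotes a straight segment, possibly reduced to a point. We write $F^-$, $F^+$ and $F^{\pm}$ for infinite concatenations of regular arcs whose junctions accumulate only at the terminal point, only at the initial point, and only at the two endpoints, respectively.

**Theorem 1 (Classification of optimal curves).** *Let $z$ solve Problem (P), with $a\in(0,\infty]$ and with the end curvatures specified or not. If $b=0$, then $z$ is a segment or a circular arc. If $b>0$, then $z$ is of exactly one of the following types:*

*(I) a finite concatenation of spirals and circular arcs of radius $1/a$;*

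*(II) $F^-SF^+$, $F^-S$ or $SF^+$;*

*(III) $SF^{\pm}S$, with both segments on the same oriented line and with zero end curvatures.*

*If $a=\infty$, then type (III) does not occur and all regular arcs are spirals.*

*In particular, the junctions accumulate at no more than two parameter values. Near an accumulation point the regular arcs are spirals with $\dot\kappa$ alternating between $b$ and $-b$. The ratio of their consecutive lengths tends to $q=0.2421\ldots$, where $q+1/q=(3+\sqrt{33})/2$.*

*Except for the exclusion of type (III) when $a=\infty$, the same statements hold if the total turning is prescribed.*

*Proof.* By Lemmas 5 and 8, the set $Z$ is empty, or is one interval or point other than $[0,t_f]$, or has the form $[0,\tau_1]\cup[\tau_2,t_f]$. By Lemmas 3 and 4, on $Z$ the curve lies on the $x$-axis, with tangent $(1,0)$ and zero curvature. Away from $Z$ it is locally a finite concatenation of regular arcs, by Lemma 2. Lemmas 5 and 6 describe it next to each component of $Z$. The three possibilities for $Z$ thus give the three types. Lemma 9 excludes the last one when $a=\infty$. $\square$

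**Corollary 1 (Shortest curves).** *Let $z$ be shortest among the curves with given end conditions, $|\kappa|\le a$ and $|\dot\kappa|\le\beta$, where $\beta>0$. Suppose that no segment and no circular arc of radius $1/a$ is such a shortest curve. Then $z$ solves (P) for its own length, with $b=\beta$, so Theorem 1 applies to it.*

*Proof.* Otherwise some shortest curve has spirality less than $\beta$. By hypothesis it has an interior subarc, over $[s,t]$ say, on which $0<|\kappa|<a$. No nonzero affine function vanishes along this subarc.

By (3), small smooth perturbations of $\kappa$ on $[s,t]$ that vanish at $s$ therefore reach every value of $(z,\theta,\kappa)(t)$ near the original one. They also respect both bounds. In particular, the state at time $t+\varepsilon$ can be reached at time $t$. This shortens the curve, a contradiction. $\square$

## 4 Occurrence of the Three Types

We now drop the normalization $b=1$. Recall the function $T$ from (1).

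### 4.1 Chattering for an open set of data

**Lemma 10 (Nearly Straight Arcs).** *There are absolute constants $M$ and $\delta_0\in(0,1)$ with the following property. Let $z$ be minimal with $b>0$, and let $0<\delta\le\delta_0$. If $\theta$ has oscillation at most $\delta$ on a compact interval $J$ with $|J|\ge MT(\delta)$, then the midpoint of $J$ belongs to $Z$.*

*Proof.* Write $T=T(\delta)$. The letter $K$ denotes absolute constants independent of $M$, and $M$ is taken large.

*Step 1: windows.* A regular arc within $J$ has length at most $3T$. Call a subinterval of $J$ of length $30T$ a *window*. If $p\circ z$ had at most two zeros in a window, Lemma 2 would cover the window by nine regular arcs, which is impossible. So each window contains three zeros of $y$, and by Rolle's theorem a zero of $\kappa$.

Hence $|\kappa|\le\min\{a,30bT\}\le30\delta/T$ on $J$. It follows that, for each window $I$ and each $c\in\theta(J)$,
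$$\max_I|\theta-c|^3\le\frac{K\delta}{T}\int_I(\theta-c)^2.\tag{13}$$

*Step 2: a comparison estimate.* Let $s<t$ be zeros of $\kappa$ in $J$ with $t-s\ge|J|/2$. Let $c\in\theta(J)$ be the direction of $z(t)-z(s)$, and put $\mu=\max\{|\theta(s)-c|,|\theta(t)-c|\}$. We claim that
$$\int_s^t(\theta-c)^2\le K\mu^2T.\tag{14}$$

Rotate so that $c=0$. For $|\gamma|\le\mu$, take the turns from $\theta(s)$ to $\gamma$ and from $\gamma$ to $\theta(t)$. Their total length is at most $8T$. Let $V(\gamma)$ be $z(t)-z(s)$ minus their displacements, and let $\Lambda(\gamma)$ be $t-s$ minus their lengths.

Then $V_x\ge|J|/4$, $\Lambda\ge|J|/4$ and $|V_y|\le8T\mu$. So $|\arg V|\le32\mu T/|J|\le\mu$. By continuity we can choose $\gamma$ with $\arg V(\gamma)=\gamma$.

Suppose that $|V|<\Lambda$. We have
$$\Lambda-|V|\le\Lambda-V_x\le\int_s^t(1-\cos\theta)\le2\delta^2\Lambda .$$
Fix a smooth odd function $\eta\not\equiv0$ supported in $(-\frac12,\frac12)$. If $\delta_0$ is small, there is $\nu\in(0,K\delta]$ such that the arc with angle $\gamma+\nu\eta(r/\Lambda)$, $|r|\le\Lambda/2$, has displacement $V$. On this arc $|\kappa|\le Ka/M$ and $|\dot\kappa|\le Kb/M^2$. Together with the two turns it gives a slack competitor, contrary to Remark 1.

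Therefore $|V|\ge\Lambda$, so $V_x\ge\Lambda\cos\gamma$. This gives
$$\int_s^t(1-\cos\theta)\le\Lambda(1-\cos\gamma)+4T\mu^2\le K\mu^2T,$$
and (14) follows.

*Step 3: the oscillation decays.* Apply (14) with $s$ and $t$ in the first and last windows of $J$. This gives $\int_s^t(\theta-c)^2\le K\delta^2T$.

Each outer quarter of $J$ contains at least $M/200$ non-overlapping windows inside $[s,t]$. By (13), on one of them $|\theta-c|\le K\delta M^{-1/3}$. Choose zeros $s',t'$ of $\kappa$ in these two windows. By the Cauchy–Schwarz inequality, the direction $c'$ of $z(t')-z(s')$ satisfies $|c'-c|\le K\delta M^{-1/2}$.

Now apply (14) to $s',t'$, and then (13). We obtain $|\theta-c'|\le K\delta M^{-2/9}$ on $[s',t']$. For large $M$, the oscillation of $\theta$ on the middle half of $J$ is thus at most $\delta/4$.

*Step 4: iteration.* Since $T(\delta/4)\le T(\delta)/2$, Step 3 can be repeated. On the concentric interval of length $2^{-n}|J|$, the oscillation is at most $4^{-n}\delta$.

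If the midpoint were not in $Z$, then for large $n$ the right half of this interval would carry a single regular arc. This would give $2^{-n-1}|J|\le3T(4^{-n}\delta)\le3\cdot2^{-n}T$, which is false for $M>6$. $\square$

Fix end data $D$ with $z_0\ne z_f$. If $a<\infty$, a *taut curve* is a shortest curve in Dubins' problem for the given points and tangents. If $a=\infty$, it is the segment $[z_0,z_f]$. Let $\ell$ be its length.

**Theorem 2 (Occurrence of chattering).** *Suppose that*

*(i) every taut curve contains a segment of positive length, as is always the case if $a=\infty$ or $\|z_f-z_0\|>6/a$;*

*(ii) the segment $[z_0,z_f]$ does not satisfy the end conditions $D$.*

*Then, for all end data and lengths in some neighbourhood of $(D,\ell)$, every solution of (P) is of type (II), with a segment of positive length. This neighbourhood contains a nonempty open set of data for which (P) has a solution.*

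*Proof.* On an interval of length $\Lambda$ where $|\kappa|\ge m>0$ and $|\dot\kappa|\le b$, integration by parts gives
$$\Big|\int e^{i\theta}\Big|\le\frac2m+\frac{b\Lambda}{m^2}.\tag{15}$$
Consequently, curves with bounded length and spirality, whose endpoints stay apart, have bounded curvature. They form a relatively compact family in $C^2$. In particular, for data near $D$, Problem (P) has a solution whenever it is feasible.

Let $z_n$ be solutions, with spiralities $b_n$, for data tending to $(D,\ell)$. It suffices to prove the first assertion along a subsequence.

We have $b_n\to\infty$. Otherwise a subsequence would converge to a $C^2$ taut curve satisfying $D$. By (i) and Dubins' theorem this curve would be a segment, contrary to (ii).

*Case $a=\infty$.* Let $e_n$ be the unit vector along the chord of $z_n$. The integral $\int\|\dot z_n-e_n\|^2$ is twice the difference between the length and the chord length, so it tends to $0$. Hence there are intervals of length $2M\sqrt{\delta_0/b_n}$ on which the mean of $\|\dot z_n-e_n\|^2$ tends to $0$.

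Dilate these subarcs to unit length. Their spiralities are then bounded, and by (15) so are their curvatures. Hence the oscillation of $\theta$ on them tends to $0$. Lemma 10 shows that their middle halves are straight. By Theorem 1, $z_n$ is of type (II).

*Case $a<\infty$.* A subsequence converges in $C^1$ to a taut curve, which is straight on a compact interval $I\subset(0,\ell)$. Choose $\delta\le\delta_0$ with $M\delta/a<|I|/4$. For large $n$, Lemma 10 shows that $z_n$ is straight on the middle half of $I$.

Suppose that infinitely many $z_n$ are of type (III). Then the specified end curvatures in $D$ vanish, and the segment of the limiting $CSC$ curve has direction $v_0=v_f$. A shortest curve contains no full circle, so both its circular arcs are trivial. This contradicts (ii). Hence $z_n$ is of type (II) for large $n$.

*Feasibility.* Replace the two circular arcs of a taut curve by arcs with Lipschitz curvature in $[-a,a]$ that match $D$ at their outer ends and have zero curvature at their inner ends. If $a=\infty$, use very short arcs that turn into the direction of the chord. The inner ends can be made as close as we wish, in position and direction, to the ends of the straight part. Join them by a nearly straight polynomial graph.

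This gives a feasible curve for $D$ whose length is as close to $\ell$ as we wish. By (ii) it has a subarc on which $0<|\kappa|<a$. As in Corollary 1, perturbations of $\kappa$ on that subarc make $\Phi$ a submersion. So all data near those of this curve are feasible. $\square$

### 4.2 Examples

**Example 1: type (I) with any number of spirals.** Take a solution of type (II), with $a$ finite or infinite. In its chattering part, choose a subarc that consists of $N$ spirals and has different curvatures at its two ends.

This subarc solves (P) for its own data. Indeed, substituting an arc of smaller spirality would give another solution of the original problem. By Lemma 2 the substituted arc would have $\dot\kappa=0$ a.e., which is incompatible with its end curvatures. So the number of arcs in type (I) has no universal bound.

**Example 2: type (III) for every finite $a$.** By a dilation we may take $a=1$. Let $t_f=2\pi+1$ and let $b$ be large. Maximize $X=\int\cos\theta$ subject to
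$$|\kappa|\le1,\quad|\dot\kappa|\le b,\quad\theta(0)=0,\quad\theta(t_f)=2\pi,\quad\kappa(0)=\kappa(t_f)=0 .$$
A maximizer exists by compactness. Denote the maximum by $X_b$.

*Every maximizer is minimal, with spirality $b$.* The value $2\pi$ is interior to the range of $\int\kappa$ under the other constraints. So the first-order condition, with a multiplier for $\int\kappa=2\pi$, is (2) for $b$-Lipschitz functions, with $p=y-y_*$ for some constant $y_*$. By Lemma 2, every maximizer has spirality exactly $b$, and all its segments lie on one horizontal line. A competitor with spirality at most $b$ is again a maximizer, which proves the claim.

*For large $b$, every maximizer contains a segment with direction $(1,0)$.* We have
$$t_f-X=\int(1-\cos\theta)\ge\int(1-\cos\theta)\,\dot\theta=2\pi .$$
A turn through $2\pi$ followed by a segment then shows that $X_b\to1$ as $b\to\infty$.

Any uniform limit of maximizing angle functions gives equality here, so it has $\dot\theta=1$ a.e. where $\cos\theta\ne1$. Such a limit equals $0$, then rises with slope $1$, and then equals $2\pi$. It is thus constant on an interval of length at least $1/2$. As in Theorem 2, Lemma 10 provides a segment for large $b$. This segment is horizontal and its angle is close to $0$ or $2\pi$, so its direction is $(1,0)$.

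Remove this segment and attach half of it at each end of the curve. The result $z^*$ is again a maximizer. Its two end segments lie on one horizontal line, so its displacement is $(X_b,0)$, with $0<X_b\le1$.

*The curve $z^*$ solves (P) for its own data.* Since $t_f<4\pi$, a feasible curve has total turning $0$ or $\pm2\pi$. If the turning is $\pm2\pi$, then its spirality is at least $b$, by minimality of $z^*$ and reflection.

If the turning is $0$, let $[m-w,m+w]$ be the range of $\theta$. This range is traversed at least twice, so $4w\le t_f$ and in particular $w<\pi$. Therefore
$$X_b\ \ge\int\cos(\theta-m)\ \ge\ t_f\cos w+\int\big(\cos(\theta-m)-\cos w\big)|\dot\theta|\ \ge\ 4\sin w+(t_f-4w)\cos w .$$
The last expression is nonincreasing for $0\le w\le t_f/4$. So it is at least $4\sin(t_f/4)>3$, which contradicts $X_b\le1$.

Hence $z^*$ is optimal. It begins and ends with segments of positive length and is not straight, so it is of type (III).

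## 5 Conclusion

Every curve of minimax spirality with $b>0$ is of one of three types, and each type occurs. The list parallels those for curves of bounded or minimax curvature [4, 7], with Fuller chattering at every junction with a segment. If the curvature is unconstrained, an optimal curve with $b>0$ is either a finite concatenation of spirals, or has a single, possibly degenerate, segment at whose ends all the chattering takes place.

The structure computed in Example 3b of [8] is consistent with type (II), although we have not verified those particular data. It remains to describe the boundary between types (I) and (II) explicitly in terms of the data, and to determine when the optimal curve is unique.
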